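\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{counterexample}{Counter-Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RT}{\R_{\le T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{\mathrm{x}}
\newcommand{\zs}{\mathrm{z}}
\newcommand{\as}{\mathrm{a}}
\newcommand{\us}{\mathrm{u}}
\newcommand{\vs}{\mathrm{v}}
\newcommand{\ds}{\mathrm{d}}
\newcommand{\Xs}{\mathrm{X}}
\newcommand{\Us}{\mathrm{U}}
\newcommand{\Ds}{\mathrm{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
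\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\JA}{J_{\mathrm{A}}}
\newcommand{\VA}{V_{\mathrm{A}}}
\newcommand{\JRA}{J_{\mathrm{RA}}}
\newcommand{\VRA}{V_{\mathrm{RA}}}
\newcommand{\JS}{J_{\mathrm{SRA}}}
\newcommand{\VS}{V_{\mathrm{SRA}}}

\title{A Sharp Convexity Criterion for Decomposing Two-Player Value Functions Without Monotonicity in Hamilton-Jacobi Reachability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Hamilton-Jacobi reachability, a composite task is often solved by computing the value function of its downstream part and inserting it into the target of a reach-avoid problem.
Hirsch, Sharpless, and Herbert recently proved that this rule is exact in two-player games if the task satisfies a monotonicity condition, and that it can fail otherwise.
Under their assumptions on the dynamics, we determine the systems for which the condition can be dropped.
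At a given initial condition, the rule is exact for all tasks that end by the horizon if and only if the disturbance can keep the accumulated nonconvexity of the Hamiltonian arbitrarily small.
If it cannot, the rule already fails for a two-stage reach-avoid task with time-varying data.
Monotonicity is needed only at the points where this criterion fails, which strictly extends the earlier theorem.
For tasks that end by the horizon and are Lipschitz in the state, we also find the exact worst-case error of the rule, for every system and initial condition.
It is the Lipschitz constant times the value of a tracking game, and it has a closed form when the dynamics depend on the inputs alone.
The same error bound holds for sequential reach-avoid tasks with any number of stages.
\end{abstract}

\section{Introduction}
Hamilton-Jacobi reachability (HJR) certifies that a task can be completed despite a disturbance by computing the value function of a differential game \cite{mitchell,fisac}.
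Its numerical methods apply directly to a few basic tasks, such as reach-avoid, and composite tasks are handled by reducing them to these.
One rule underlies many such reductions.
Suppose the system has to reach a target $r$ under a constraint $q$, and then carry out a downstream task with performance functional $J_0$.
The rule asserts that the composite functional $J$ has the value
\begin{equation}\label{eq:rule}
V[J]=\VRA\big[\min\{r,V[J_0]\},q\big],
\end{equation}
where $\VRA$ is the reach-avoid value function.

This rule was established for one player in discrete time in \cite{sharpless}.
With an adversary, two dual-objective cases were proved in \cite{dual} and a version with a fixed switching time in \cite{gra}, while \cite{chen} applies the rule repeatedly to sequential tasks.
The most general two-player result known to us is due to Hirsch, Sharpless, and Herbert \cite{hsh}, who prove \eqref{eq:rule} for tasks that satisfy a monotonicity condition.
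They also exhibit a system and a two-stage task for which \eqref{eq:rule} is false.
Monotonicity, however, generally fails for tasks as ordinary as those in which a constraint tightens after the first target.
This leaves two questions.
On which systems does \eqref{eq:rule} hold without monotonicity, and how large can its error be on the others?

This note answers both.
We introduce a function $K$ that depends only on the dynamics and the horizon. It is the value of the game whose running payoff is the nonconvexity of the Hamiltonian in the costate.
For tasks that end by the horizon, \eqref{eq:rule} holds wherever $K=0$, and it holds everywhere if the task is monotone at the points where $K>0$ (Theorem~\ref{thm:main}).
The criterion cannot be weakened: wherever $K>0$, the rule fails for some two-stage task with time-varying data (Theorem~\ref{thm:converse}).
For tasks that are Lipschitz in the state, we determine the worst-case error exactly (Theorems~\ref{thm:error} and~\ref{thm:radius}).
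Both decomposition theorems of \cite{hsh} are special cases of Theorem~\ref{thm:main}, whose proof uses the first of them.

Several of our ingredients are classical.
One-player value functions are max-plus linear in the payoff \cite{fleming}, and game values are determined by the Hamiltonian, also for path-dependent payoffs \cite{subbotin,gomoyunov}.
These two facts already suggest that \eqref{eq:rule} should hold when the Hamiltonian is convex everywhere.
Our main estimate uses the method of extremal shift with a guide, due to Krasovskii and Subbotin \cite{krasovskii}, and our tracking game is related to the one in \cite{fastrack}.
The contributions here are the local criterion, its combination with monotonicity, its necessity, and the exact error.

~\\
\noindent\textbf{Notation:}
We write $\bar\R=[-\infty,\infty]$, $\RT=(-\infty,T]$, $[N]=\{1,\dots,N\}$, and $a^+=\max\{a,0\}$.
The norm on $\R^n$ is Euclidean, and $\|\xs\|_I=\sup_{\tau\in I}\|\xs(\tau)\|$ for a path $\xs$ and an interval $I$.

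\section{Setup and Background}
We adopt the setting of \cite{gra,hsh}. The horizon $T\in\R$ is fixed and is left out of the notation.

\subsection{Dynamics}
The state $\xs(t)\in\R^n$ is driven by a control $\us(t)\in\cU$ and a disturbance $\ds(t)\in\cD$ according to
\begin{equation}\label{eq:dyn}
\dot\xs(t)=f(\xs(t),\us(t),\ds(t),t).
\end{equation}
The next two assumptions are in force in every statement.

\begin{assumption}
$\cU$ and $\cD$ are nonempty compact subsets of Euclidean spaces.
\end{assumption}
\begin{assumption}
The map $f$ is continuous in $(x,u,d)$ and measurable in $t$, and $\|f(x,u,d,t)\|/(1+\|x\|)$ is bounded.
On each compact subset of $\R^n$, $f$ is Lipschitz in $x$, uniformly in $(u,d,t)$.
\end{assumption}

\subsection{Signals and trajectories}
Let $\Us$ and $\Ds$ be the sets of measurable maps from $\R$ into $\cU$ and $\cD$.
Let $\Xs$ be the space of continuous paths $\R\to\R^n$, with locally uniform convergence.
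The Carath\'eodory solution of \eqref{eq:dyn} that passes through $x$ at time $t$ is written $\xs_{x,t}^{\us,\ds}$. Set
\begin{align*}
\Xs_{x,t}&=\{\xs_{x,t}^{\us,\ds}:\us\in\Us,\ \ds\in\Ds\},\\
\cR(x,t)&=\{(\xs(s),s):\xs\in\Xs_{x,t},\ s\in[t,T]\}.
\end{align*}
By Gr\"onwall's inequality and the Arzel\`a--Ascoli theorem, $\Xs_{x,t}$ is relatively compact in $\Xs$.

\subsection{Performance functionals}
A performance functional is a map $J:\Xs\times\RT\to\bar\R$.
It is \textbf{past-independent} if $J(\xs,t)$ depends on $\xs$ only through its restriction to $[t,\infty)$.
For continuous $r,q:\R^n\times\RT\to\R$, put
\[
Q_{t,s}(\xs)=\min_{\tau\in[t,s]}q(\xs(\tau),\tau).
\]
The avoid and reach-avoid functionals are
\begin{align*}
\JA[q](\xs,t)&=Q_{t,T}(\xs),\\
\JRA[r,q](\xs,t)&=\max_{s\in[t,T]}\min\{r(\xs(s),s),Q_{t,s}(\xs)\}.
\end{align*}
Both are continuous and past-independent.

We allow several alternative downstream tasks, so that one statement will cover both theorems of \cite{hsh}.

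\begin{definition}
A \textbf{composite task} consists of a constraint $q$ and branches $(r_i,J_{0,i})$, $i\in[N]$.
Here $q,r_i:\R^n\times\RT\to\R$ are continuous, and each $J_{0,i}:\Xs\times\RT\to(-\infty,\infty]$ is continuous and past-independent.
Its performance functional is
\begin{multline}\label{eq:J}
J(\xs,t)=\max_{i\in[N]}\max_{s\in[t,T]}\\
\min\{r_i(\xs(s),s),Q_{t,s}(\xs),J_{0,i}(\xs,s)\}.
\end{multline}
The task \textbf{ends by} $S\in[T,\infty]$ if each $J_{0,i}(\xs,s)$ depends on $\xs$ only through its restriction to $[s,S]\cap\R$.
It is \textbf{$\ell$-Lipschitz} if $q$ and the $r_i$ are $\ell$-Lipschitz in the state and
\[
J_{0,i}(\xs,s)\le J_{0,i}(\zs,s)+\ell\|\xs-\zs\|_{[s,T]}
\]
for all $i$, $\xs$, $\zs$, and $s$.
\end{definition}
Every task ends by $\infty$, and every $\ell$-Lipschitz task ends by $T$.
When there is one branch we drop the index $i$.

\subsection{Differential games and value functions}
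A map $\delta:\Us\to\Ds$ is \textbf{non-anticipative} if, for every $s$, controls that agree a.e.\ on $(-\infty,s]$ have images that agree a.e.\ on $(-\infty,s]$.
Let $\Delta$ be the set of these maps. For $\Phi:\Xs\to\bar\R$, define
\[
V_{x,t}[\Phi]=\inf_{\delta\in\Delta}\sup_{\us\in\Us}\Phi\big(\xs_{x,t}^{\us,\delta(\us)}\big).
\]
Inside the brackets, $\xs$ will denote the argument of $\Phi$.
The operator $V_{x,t}$ is monotone, depends only on the values of $\Phi$ on $\Xs_{x,t}$, and commutes with continuous nondecreasing maps of $\bar\R$.
The value function of $J$ is $V[J](x,t)=V_{x,t}[J(\cdot,t)]$, and we write $\VA[q]=V[\JA[q]]$ and $\VRA[r,q]=V[\JRA[r,q]]$.

\begin{lemma}[Lemma 1 in \cite{gra}]\label{lem:cont}
If $J$ is continuous, so is $V[J]$. If $J$ also omits the value $\infty$ (or $-\infty$), so does $V[J]$.
\end{lemma}

The \textbf{decomposed value} of a composite task is
\begin{equation}\label{eq:W}
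W=\VRA[\tilde r,q],\qquad \tilde r=\max_{i\in[N]}\min\{r_i,V[J_{0,i}]\},
\end{equation}
and its \textbf{gap} is $G=V[J]-W$.
For one branch, \eqref{eq:rule} says that $G=0$. The result we extend is the following.

\begin{lemma}[Theorem 1 in \cite{hsh}]\label{lem:hsh}
For a composite task with one branch, $J$ is continuous and past-independent.
Suppose that for all $\xs\in\Xs$ and $t\le T$ the map
\begin{equation}\label{eq:mono}
s\mapsto\min\{Q_{t,s}(\xs),J_0(\xs,s)\}
\end{equation}
is nonincreasing on $[t,T]$. Then $V[J]=W$.
\end{lemma}
We call this hypothesis the monotonicity condition.
Taking a maximum over branches shows that \eqref{eq:J} is always real-valued, continuous, and past-independent.

\section{Decomposition Theorems}

\subsection{Exact decomposition under monotonicity or convexity}
Informally, $J$ selects the switching time in hindsight, whereas $W$ makes the controller commit to the switch as it happens.
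Hindsight can be worthless for two reasons. Switching now may be at least as good as switching later, or the disturbance may be unable to surprise the controller.
We measure the failure of each.

The \textbf{monotonicity defect} of a task at $(y,s)$ is
\begin{multline*}
\mu(y,s)=\max_{i\in[N]}\sup_{\xs\in\Xs_{y,s}}\\
\big(\min\{r_i(y,s),J(\xs,s)\}-J_{0,i}(\xs,s)\big)^+.
\end{multline*}
The monotonicity condition implies $J\le J_0$, and hence $\mu\equiv0$.

The Hamiltonian of the game is
\[
H(x,p,t)=\max_{u\in\cU}\min_{d\in\cD}\,p\cdot f(x,u,d,t),
\]
and we define its \textbf{nonconvexity} by
\begin{equation}\label{eq:kappa}
\kappa(x,t)=\sup\Big\{H\Big(x,\sum_jp_j,t\Big)-\sum_jH(x,p_j,t)\Big\},
\end{equation}
with the supremum over finite families in $\R^n$ such that $\sum_j\|p_j\|\le1$.
Since $H$ is positively homogeneous in $p$, we have $\kappa(x,t)\ge0$, with equality exactly when $H(x,\cdot,t)$ is convex.
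The function $\kappa$ is locally Lipschitz in $x$. It is measurable in $t$, because all the extrema can be taken over countable dense sets.
For $t\le S<\infty$, let
\begin{equation}\label{eq:K}
K_S(x,t)=V_{x,t}\Big[\int_t^S\kappa(\xs(\tau),\tau)\,d\tau\Big].
\end{equation}
We put $K_\infty=\sup_SK_S$ and $K=K_T$.

\begin{theorem}\label{thm:main}
Consider a composite task that ends by $S\in[T,\infty]$, and let $(x,t)\in\R^n\times\RT$.
Then $W(x,t)\le V[J](x,t)$, and equality holds if either
\begin{itemize}
\item[(i)] $K_S(x,t)=0$, or
\item[(ii)] at each point of $\cR(x,t)$, at least one of $\mu$ and $K_S$ vanishes.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:main}.
\end{proof}

The identity in Lemma~\ref{lem:hsh} is the case $N=1$, $S=\infty$, $\mu\equiv0$ of (ii).
A one-player system has $\kappa\equiv0$, so (i) also contains the continuous-time one-player rule.
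Condition (i) does not require $H$ to be convex at every reachable point, since it is enough that the disturbance can keep away from the points where it is not.
Note also that \eqref{eq:K} is a game with an ordinary running payoff on the original state space, of the kind treated in \cite{evans}.
It has to be solved only once for a given system and horizon.

\subsection{The worst-case error of the decomposition}
Fix $(x,t)$ and a finite $S\ge t$.
If the controller is asked to follow a path $\as\in\Xs$ that it knows in advance, the error it can guarantee is
\[
E_S(\as)=\sup_{\delta\in\Delta}\inf_{\us\in\Us}\big\|\xs_{x,t}^{\us,\delta(\us)}-\as\big\|_{[t,S]}.
\]
We define the \textbf{shadowing radius} by
\[
\rho_S(x,t)=V_{x,t}[E_S],\qquad\rho=\rho_T.
\]
Thus $\rho$ is small when the disturbance has a strategy all of whose outcomes the controller could nearly reproduce against any other strategy.
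Like $K$, it does not depend on the task.

\begin{theorem}\label{thm:error}
Let $\ell>0$, $x\in\R^n$, and $t<T$.
\begin{itemize}
\item[(i)] The gap of every $\ell$-Lipschitz composite task satisfies
\[
0\le G(x,t)\le\min\Big\{\ell\rho(x,t),\ \sup_{\cR(x,t)}\min\{\mu,\ell\rho\}\Big\}.
\]
\item[(ii)] For each $m\in[0,\infty]$, the supremum of $G(x,t)$ over the $\ell$-Lipschitz composite tasks with $\mu\le m$ equals
\[
\min\{m,\ \ell\rho(x,t)\}.
\]
The supremum over tasks with one branch is the same.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:error}.
\end{proof}

The next theorem relates the radius to the Hamiltonian.

\begin{theorem}\label{thm:radius}
Let $t\le S<\infty$, and let $L\ge0$ be a Lipschitz constant of $f$ in $x$ on a compact set that contains $\xs([t,S])$ for all $\xs\in\Xs_{x,t}$.
\begin{itemize}
\item[(i)] $\rho_S(x,t)\le e^{3L(S-t)}K_S(x,t)$.
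\item[(ii)] If $f$ depends only on $(u,d)$, then $\rho_S(x,t)=(S-t)\kappa$.
\item[(iii)] If $f$ is jointly continuous, then $\rho_{t+h}(x,t)=h\kappa(x,t)+o(h)$ as $h\downarrow0$.
\end{itemize}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:radius}.
\end{proof}

In particular, every $\ell$-Lipschitz task satisfies
\[
W\le V[J]\le W+\ell e^{3L(T-t)}K
\]
at $(x,t)$. The decomposed value can therefore certify infeasibility as well as feasibility, even when neither monotonicity nor convexity holds.

\section{Applying the decomposition theorems to particular tasks and systems}

\subsection{Sequential reach-avoid with arbitrary constraints}\label{sec:sra}
An $N$-stage task is given by continuous functions $r_j,q_j:\R^n\times\RT\to\R$, $j\in[N]$. Its functional is
\begin{multline*}
\JS(\xs,t)=\max_{t=s_0\le s_1\le\dots\le s_N\le T}\ \min_{j\in[N]}\\
\min\Big\{r_j(\xs(s_j),s_j),\min_{\tau\in[s_{j-1},s_j]}q_j(\xs(\tau),\tau)\Big\},
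\end{multline*}
and $\VS=V[\JS]$. The backward recursion of \cite{chen,hsh} starts from $W_{N+1}=\infty$ and computes
\begin{equation}\label{eq:cascade}
W_j=\VRA[\min\{r_j,W_{j+1}\},q_j],\qquad j=N,\dots,1.
\end{equation}
It is shown in \cite{hsh} that $W_1=\VS$ if $q_1\le\dots\le q_N$.
The next result assumes no ordering, and its error bound does not grow with $N$.

\begin{corollary}\label{cor:sra}
Let $x\in\R^n$ and $t<T$.
Every $N$-stage task satisfies $W_1(x,t)\le\VS(x,t)$, with equality if $K(x,t)=0$.
If all $r_j$ and $q_j$ are $\ell$-Lipschitz in the state, then
\[
\VS(x,t)-W_1(x,t)\le\ell\rho(x,t),
\]
and the supremum of the left side over all $N$ and all such data equals $\ell\rho(x,t)$.
\end{corollary}
\begin{proof}
The task formed by stages $j,\dots,N$ is a one-branch composite task whose downstream part is formed by stages $j+1,\dots,N$.
So Theorem~\ref{thm:main} and backward induction give $W_1\le\VS$.

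For the other direction we use lemmas from the appendix.
Fix $t=s_0\le\dots\le s_N\le T$, put $\Phi^{N+1}=\infty$, and let
\[
\Phi^j=\min\Big\{\min_{\tau\in[s_{j-1},s_j]}q_j(\xs(\tau),\tau),\ r_j(\xs(s_j),s_j),\ \Phi^{j+1}\Big\}.
\]
Lemma~\ref{lem:fixed} and backward induction give $V_{y,s_{j-1}}[\Phi^j]\le W_j(y,s_{j-1})$ for all $y$.
Now $\JS(\cdot,t)$ is the supremum of the functions $\Phi^1$ over all choices of times.
These functions are uniformly equicontinuous on $\Xs_{x,t}$ for $\|\cdot\|_{[t,T]}$, and they are $\ell$-Lipschitz if the data are.
Since $K(x,t)=0$ implies $\rho(x,t)=0$, Lemma~\ref{lem:max} gives both upper bounds.
The last claim follows by applying Lemma~\ref{lem:encode} to the functions from Lemma~\ref{lem:tubes}.
\end{proof}

\subsection{Logical combinations of tasks}
Let $J_i$, $i\in[N]$, be the functionals of one-branch tasks $(r_i,J_{0,i})$ that share the constraint $q$.
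Let $\Lambda:\bar\R^N\to\bar\R$ be a lattice term function, that is, one built from the coordinates by finitely many minima and maxima. Put
\[
P_i=\Lambda(J_1,\dots,J_{i-1},J_{0,i},J_{i+1},\dots,J_N).
\]

\begin{corollary}\label{cor:lattice}
The functional $J=\Lambda(J_1,\dots,J_N)$ is that of the composite task with constraint $q$ and branches $(r_i,P_i)$.
In particular, if the $N$ given tasks end by $T$, then
\begin{equation}\label{eq:lattice}
V[J]=\VRA\big[\max_{i\in[N]}\min\{r_i,V[P_i]\},q\big]
\end{equation}
wherever $K=0$. If they are $\ell$-Lipschitz, the two sides differ by at most $\ell\rho$.
\end{corollary}
\begin{proof}
Fix $\xs$, $t$, and $c\in\R$.
The truth of $\Lambda(a)\ge c$ is a monotone function of the set $\{j:a_j\ge c\}$, and it is false when that set is empty.

Suppose $J(\xs,t)\ge c$, and let $\mathcal I=\{j:J_j(\xs,t)\ge c\}$.
Choose an optimal switching time for each $j\in\mathcal I$, and let $s$ be the earliest, belonging to the index $i$.
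Then $r_i(\xs(s),s)$, $Q_{t,s}(\xs)$, $J_{0,i}(\xs,s)$, and all $J_j(\xs,s)$ with $j\in\mathcal I$ are at least $c$. Hence $P_i(\xs,s)\ge c$.

Conversely, suppose that $r_i(\xs(s),s)$, $Q_{t,s}(\xs)$, and $P_i(\xs,s)$ are at least $c$.
Then $J_{0,i}(\xs,s)\ge c$ implies $J_i(\xs,t)\ge c$, and $J_j(\xs,s)\ge c$ implies $J_j(\xs,t)\ge c$. Hence $J(\xs,t)\ge c$.

This proves the first claim. The $P_i$ inherit continuity, past-independence, the end time, and the Lipschitz constant, so Theorems~\ref{thm:main} and~\ref{thm:error} give the rest.
\end{proof}

If each given task satisfies the monotonicity condition, then $J_i\le J_{0,i}$, so $J\le P_i$ and $\mu\equiv0$.
Theorem~\ref{thm:main} then gives \eqref{eq:lattice} everywhere, which is Theorem~2 of \cite{hsh}.

\subsection{Systems that meet the criterion}
\begin{example}
Let $f=f_0(x,t)+F_u(x,t)u+F_d(x,t)d$.
Up to a linear term, $H$ is the support function of $F_u\cU$ minus that of $-F_d\cD$.
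So $\kappa=0$ exactly when the convex hull of $-F_d\cD$ is a Minkowski summand of the convex hull of $F_u\cU$.
This is known in pursuit games as complete sweeping (cf.\ \cite{gusyatnikov}).
It holds, for instance, for actuator errors, where $F_d=F_u$ and $\cU$, $\cD$ are the boxes $|u_j|\le\bar u_j$, $|d_j|\le\bar d_j$ with $\bar d_j\le\bar u_j$.
For these nonlinear and possibly underactuated systems, \eqref{eq:rule}, \eqref{eq:cascade}, and \eqref{eq:lattice} are exact for all tasks.
\end{example}

\begin{example}
Let $f=u+w(x)d$, where $\cU$ and $\cD$ are the unit ball of $\R^n$ and the wind speed $w\ge0$ is Lipschitz.
Then $H=(1-w(x))\|p\|$ and $\kappa=(w-1)^+$.
Under the strategy $\ds=-\us$, every point with $w=1$ is an equilibrium, so the set $\{w\le1\}$ is invariant.
Hence, for $t<T$, we have $K(x,t)=0$ exactly when $w(x)\le1$.
From these states \eqref{eq:rule} is exact for all tasks that end by $T$, although trajectories from them may enter the region where $H$ is not convex.
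If in addition $r\le\inf J_0$ wherever $w>1$, then $\mu=0$ there, and Theorem~\ref{thm:main}(ii) gives exactness from every state.
\end{example}

\section{Necessity of the convexity criterion}
We now show that the condition $K=0$ cannot be weakened, even at a single initial condition and even for the simplest composite tasks.

\begin{theorem}\label{thm:converse}
Let $x\in\R^n$ and $t<T$. The following are equivalent.
\begin{itemize}
\item[(i)] $K(x,t)=0$.
\item[(ii)] $\rho(x,t)=0$.
\item[(iii)] $V[J](x,t)=W(x,t)$ for every composite task that ends by $T$.
\item[(iv)] $\VS(x,t)=W_1(x,t)$ for every two-stage task whose data are Lipschitz on $\R^n\times\RT$.
\end{itemize}
Moreover, let $\cO\subseteq\R^n\times(-\infty,T)$ be open.
Then $V[J]=W$ for every composite task that ends by $T$ and has $\mu=0$ outside $\cO$ if and only if $K=0$ on $\cO$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:converse}.
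\end{proof}

The counter-example in \cite{hsh} uses $\dot\xs=\ds$ with $\cD=[-1,1]$.
There $\kappa=1$, so the worst gap of an $\ell$-Lipschitz task is $\ell(T-t)$.
One might hope that the rule is restored once the control is stronger than the disturbance, but this is not the case.

\begin{counterexample}
Consider a planar vehicle in a crosswind, $f=u+(d,0)$, with $\|u\|\le1$ and $|d|\le b$, where $0<b<1$.
For $p=(\alpha,\beta)$ we have $H=\|p\|-b|\alpha|$. We claim that
\[
\kappa=\sqrt{1+b^2}-1.
\]
The two vectors $(\pm b,1)/(2\sqrt{1+b^2})$ attain this value in \eqref{eq:kappa}.
For an arbitrary family $p_j=(\alpha_j,\beta_j)$, put $A=\sum_j|\alpha_j|$, $\alpha=|\sum_j\alpha_j|$, $\beta=\sum_j\beta_j$, and $\nu=\sum_j\|p_j\|$.
The expression in \eqref{eq:kappa} equals
\[
\sqrt{\alpha^2+\beta^2}+b(A-\alpha)-\nu.
\]
Since $\alpha^2+\beta^2+(A-\alpha)^2\le A^2+\beta^2\le\nu^2$, the Cauchy--Schwarz inequality bounds it by $(\sqrt{1+b^2}-1)\nu$, which proves the claim.

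Thus, however weak the wind, at each $(x,t)$ with $t<T$ the rule fails for some two-stage task.
The worst gap of an $\ell$-Lipschitz task is exactly $\ell(\sqrt{1+b^2}-1)(T-t)$, which is of second order in $b$.
\end{counterexample}

\begin{remark}
Theorems~\ref{thm:error}(ii) and~\ref{thm:converse} concern classes of tasks, and a particular task may have zero gap even though $K>0$.
Our constructions use time-varying targets and constraints, as does the counter-example in \cite{hsh}.
We make no necessity claim for time-invariant data.
\end{remark}

\appendix
Whenever $(x,t)$ and a finite horizon $S$ (by default $T$) are fixed, $\cC$ is a compact set containing $\xs([t,S])$ for all $\xs\in\Xs_{x,t}$.
On $\cC$, we let $M$ be a bound for $\|f\|$ and $L$ a Lipschitz constant of $f$ in the state.
We abbreviate $\xs^{\us,\delta}=\xs_{x,t}^{\us,\delta(\us)}$.

\subsection{A shadowing lemma}\label{app:shadow}
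For $y,z\in\cC$ we have $|H(y,p,\tau)|\le M\|p\|$, $\kappa(y,\tau)\le2M$, and
\begin{equation}\label{eq:lip}
\begin{aligned}
|H(y,p,\tau)-H(z,p,\tau)|&\le L\|p\|\|y-z\|,\\
|\kappa(y,\tau)-\kappa(z,\tau)|&\le2L\|y-z\|.
\end{aligned}
\end{equation}

A function that is continuous on a compact metric space and measurable in a parameter has a maximizer that is measurable in the parameter \cite[Theorem 18.19]{aliprantis}.
For each $y\in\cC$ and $p\in\R^n$ we may therefore fix $\us_{y,p}\in\Us$ and a jointly measurable $\pi_{y,p}:\cU\times\R\to\cD$ such that
\begin{align*}
p\cdot f(y,u,\pi_{y,p}(u,\tau),\tau)&\le H(y,p,\tau),\\
p\cdot f(y,\us_{y,p}(\tau),d,\tau)&\ge H(y,p,\tau)
\end{align*}
for all $u$, $d$, and $\tau$.
Let $\xs=\xs_{x,t}^{\us,\ds}$, $I=[s,s+h]\subseteq[t,S]$, and $\theta=L\|p\|h(\|\xs(s)-y\|+Mh)$.
If $\ds(\tau)=\pi_{y,p}(\us(\tau),\tau)$ a.e.\ on $I$, integration gives
\begin{equation}\label{eq:D}
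p\cdot(\xs(s+h)-\xs(s))\le\int_IH(y,p,\tau)\,d\tau+\theta.
\end{equation}
If instead $\us=\us_{y,p}$ a.e.\ on $I$, it gives
\begin{equation}\label{eq:U}
p\cdot(\xs(s+h)-\xs(s))\ge\int_IH(y,p,\tau)\,d\tau-\theta.
\end{equation}

\begin{lemma}\label{lem:shadow}
For each $\eps>0$ there is a $\delta^*\in\Delta$ with the following property.
Given $\us\in\Us$, let $\xs=\xs^{\us,\delta^*}$, and let $\varphi_\us$ solve
\[
\dot\varphi_\us(\tau)=\kappa(\xs(\tau),\tau)+L\varphi_\us(\tau),\qquad\varphi_\us(t)=\eps.
\]
Then for every $\delta\in\Delta$ there is a $\vs\in\Us$ such that
\[
\|\xs(s)-\xs^{\vs,\delta}(s)\|\le\varphi_\us(s)\quad\text{for all }s\in[t,S].
\]
\end{lemma}
\begin{proof}
We may assume $S>t$.
Divide $[t,S]$ into intervals $I_k=[t_k,t_{k+1}]$ of equal length $h\le1$, with $t_0=t$.
Below, $C$ denotes constants that depend only on $L$, $M$, and $S-t$.

\noindent[Step 1] We show that for each $k$, $y\in\cC$, and $p\in\R^n$ there is a $w\in\R^n$ with
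\begin{align}
p\cdot w&\ge\int_{I_k}H(y,p,\tau)\,d\tau,\label{eq:w1}\\
p'\cdot w&\le\int_{I_k}\big(H(y,p',\tau)+\kappa(y,\tau)\|p'\|\big)\,d\tau\quad\forall p'.\label{eq:w2}
\end{align}
Denote the two right sides by $g_-(p)$ and $g_+(p')$, and let
\[
g(p')=\inf\Big\{\sum_jg_+(p_j):\sum_jp_j=p'\Big\},
\]
where the sums are finite.
By \eqref{eq:kappa} and homogeneity, $g_-\le g\le g_+$.
So $g$ is finite, and it is subadditive and positively homogeneous by construction.
A subgradient $w$ of $g$ at $p$ satisfies $p\cdot w=g(p)$ and $p'\cdot w\le g(p')$ for all $p'$, as required.
We fix one such $w$ for each $(k,y,p)$. By \eqref{eq:w2}, $\|w\|\le3Mh$.

\noindent[Step 2] We define $\delta^*$ together with a guide $y_0=x,y_1,\dots$
Outside $[t,S)$ the strategy plays a fixed element of $\cD$.
Given $x_k=\xs(t_k)$ and $y_k$, put $p_k=x_k-y_k$ and play $\pi_{x_k,p_k}(\us(\tau),\tau)$ on $[t_k,t_{k+1})$.
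Set $y_{k+1}=y_k+w_k$, where $w_k$ is the vector from Step~1 for $(k,x_k,p_k)$.
The pair $(x_k,y_k)$ is determined by the control before $t_k$, so $\delta^*\in\Delta$.

We have $\|p_{k+1}-p_k\|\le4Mh$, and hence $\|p_k\|\le C$.
By \eqref{eq:D} and \eqref{eq:w1}, $p_k\cdot(p_{k+1}-p_k)\le LM\|p_k\|h^2$.
Therefore $\|p_{k+1}\|^2\le\|p_k\|^2+Ch^2$, and summing gives
\begin{equation}\label{eq:guide}
\|x_k-y_k\|\le C\sqrt h.
\end{equation}

\noindent[Step 3] Fix $\us$ and $\delta$. We construct $\vs$ so that $\zs=\xs^{\vs,\delta}$ follows the same guide.
Let $\vs$ be constant outside $[t,S)$.
Once $\vs$ is defined before $t_k$, non-anticipativity determines $z_k=\zs(t_k)$.
Put $p_k'=y_k-z_k$, and let $\vs=\us_{z_k,p_k'}$ on $[t_k,t_{k+1})$.

Then $\|p_{k+1}'-p_k'\|\le4Mh$. By \eqref{eq:lip}, \eqref{eq:U}, and \eqref{eq:w2}, we also have $p_k'\cdot(p_{k+1}'-p_k')\le\|p_k'\|b_k$, where
\[
b_k=\int_{I_k}\kappa(x_k,\tau)\,d\tau+Lh\|x_k-z_k\|+LMh^2.
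\]
Let $\omega_k=(\|p_k'\|^2+h)^{1/2}$. Since $\omega_k\ge\sqrt h$,
\begin{align*}
\omega_{k+1}^2&\le\omega_k^2+2\omega_kb_k+16M^2h^2\\
&\le\big(\omega_k+b_k+8M^2h^{3/2}\big)^2.
\end{align*}
Taking square roots, summing, and using \eqref{eq:guide}, we get $\|x_k-z_k\|\le C\sqrt h+\sum_{j<k}b_j$.
Both $\xs$ and $\zs$ are $M$-Lipschitz on $[t,S]$, so \eqref{eq:lip} gives
\begin{multline*}
\|\xs(s)-\zs(s)\|\le C\sqrt h\\
+\int_t^s\big(\kappa(\xs(\tau),\tau)+L\|\xs(\tau)-\zs(\tau)\|\big)\,d\tau
\end{multline*}
for all $s\in[t,S]$. Choose $h$ with $C\sqrt h\le\eps$ and apply Gr\"onwall's inequality.
\end{proof}

The bound $\varphi_\us$ is the same for all $\delta$. We can therefore estimate it by testing against well-chosen strategies.

\begin{lemma}\label{lem:rhoK}
(i) $\rho_S(x,t)\le e^{3L(S-t)}K_S(x,t)$.

\noindent(ii) If $V_{x,t}[\kappa(\xs(s),s)]=0$ for a.e.\ $s\in[t,S]$, then $K_S(x,t)=0$.
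\end{lemma}
\begin{proof}
Fix $\eps>0$, and take $\delta^*$, $\us$, and $\xs$ as in Lemma~\ref{lem:shadow}.
Since $\varphi_\us$ is nondecreasing, $E_S(\xs)\le\varphi_\us(S)$. Also $\int_t^S\kappa(\xs(\tau),\tau)\,d\tau\le\varphi_\us(S)$.
So both $\rho_S(x,t)$ and $K_S(x,t)$ are at most $\sup_\us\varphi_\us(S)$.

(i) Let $\delta$ be $\eps$-optimal in \eqref{eq:K}, and let $\zs=\xs^{\vs,\delta}$ be given by Lemma~\ref{lem:shadow}.
By \eqref{eq:lip}, $\dot\varphi_\us(\tau)\le\kappa(\zs(\tau),\tau)+3L\varphi_\us(\tau)$ a.e.
Hence $\varphi_\us(S)\le e^{3L(S-t)}(K_S(x,t)+2\eps)$. Let $\eps\to0$.

(ii) Take a time $s$ as in the hypothesis and $\eta>0$.
Choose $\delta$ with $\kappa(\xs^{\vs,\delta}(s),s)\le\eta$ for all $\vs$.
Lemma~\ref{lem:shadow} and \eqref{eq:lip} give $\kappa(\xs(s),s)\le\eta+2L\varphi_\us(s)$.
Letting $\eta\to0$ shows that $\dot\varphi_\us\le3L\varphi_\us$ a.e., so $\varphi_\us(S)\le e^{3L(S-t)}\eps$. Let $\eps\to0$.
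\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
We need three lemmas. The first exchanges the value with a supremum.

\begin{lemma}\label{lem:max}
Let $\rho_S(x,t)<\eta$, and let $(\Phi_\alpha)$ be a nonempty family of real functions on $\Xs$.
Suppose that $\Phi_\alpha(\xs)\le\Phi_\alpha(\zs)+\gamma$ for all $\alpha$ and all $\xs,\zs\in\Xs_{x,t}$ with $\|\xs-\zs\|_{[t,S]}<\eta$. Then
\[
V_{x,t}\big[\sup_\alpha\Phi_\alpha\big]\le\sup_\alpha V_{x,t}[\Phi_\alpha]+\gamma.
\]
In particular, this inequality holds with $\gamma=\ell\rho_S(x,t)$ if every $\Phi_\alpha$ is $\ell$-Lipschitz for $\|\cdot\|_{[t,S]}$.
\end{lemma}
\begin{proof}
Choose $\delta^*$ with $E_S(\xs^{\us,\delta^*})<\eta$ for all $\us$.
For any $\us$ and $\delta$, some $\xs^{\vs,\delta}$ is at distance less than $\eta$ from $\xs^{\us,\delta^*}$ on $[t,S]$. Thus
\[
\Phi_\alpha(\xs^{\us,\delta^*})\le\sup_{\vs\in\Us}\Phi_\alpha(\xs^{\vs,\delta})+\gamma.
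\]
Take the infimum over $\delta$, and then the supremum over $\alpha$ and $\us$.
For the last claim, put $\gamma=\ell\eta$ and let $\eta\downarrow\rho_S(x,t)$.
\end{proof}

The second is one half of dynamic programming at a fixed time (cf.\ Theorem~1 in \cite{gra}).

\begin{lemma}\label{lem:fixed}
Let $t\le s\le T$, and let $g,q:\R^n\times\RT\to\R$ be continuous.
Suppose that $\Psi:\Xs\to\R$ depends only on the path on $[s,\infty)$, and that $V_{y,s}[\Psi]\le g(y,s)$ for all $y$. Then
\[
V_{x,t}[\min\{Q_{t,s},\Psi\}]\le\VRA[g,q](x,t).
\]
\end{lemma}
\begin{proof}
Let $\delta_0$ be $\eps$-optimal for the right side.
For each $y$, let $\delta_y$ guarantee $\Psi\le g(y,s)+\eps$ from $(y,s)$.
Let $\delta(\us)$ equal $\delta_0(\us)$ before $s$ and $\delta_y(\us)$ from $s$ on, where $y=\xs^{\us,\delta_0}(s)$.
Since $y$ is determined by the control before $s$, we have $\delta\in\Delta$.
The payoff of $\xs^{\us,\delta}$ is at most
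\[
\min\{Q_{t,s}(\xs^{\us,\delta_0}),g(y,s)\}+\eps\le\VRA[g,q](x,t)+2\eps.\qedhere
\]
\end{proof}

The third shows that a gap must originate at a point where monotonicity fails.
The device of using $J$ as its own downstream functional is taken from the proof of Theorem~2 in \cite{hsh}.

\begin{lemma}\label{lem:local}
Every composite task satisfies
\[
0\le G(x,t)\le\sup_{\cR(x,t)}\min\{\mu,G\}.
\]
\end{lemma}
\begin{proof}
The quantity $\min\{Q_{t,s}(\xs),J(\xs,s)\}$ equals the right side of \eqref{eq:J} with the switching time restricted to $[s,T]$.
It is therefore nonincreasing in $s$, and it equals $J(\xs,t)$ when $s$ is $t$ or an optimal switching time.
With $r^*=\max_ir_i$, it follows that
\[
J(\xs,t)=\max_{s\in[t,T]}\min\{g(\xs(s),s),Q_{t,s}(\xs),J(\xs,s)\}
\]
both for $g=r^*$ and for $g=q$.
Apply Lemma~\ref{lem:hsh} with downstream functional $J$. Since $V[J]\le q$, we obtain
\begin{equation}\label{eq:self}
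V[J]=\VRA[\min\{r^*,V[J]\},q]=\VRA[V[J],q].
\end{equation}
The same applies to $\JRA[\tilde r,q]$, which is a one-branch functional with $J_0\equiv\infty$. So $W=\VRA[W,q]$.

($\ge$) Switching immediately gives $V[J]\ge\min\{\tilde r,q\}$, and also $r^*\ge\tilde r$.
By \eqref{eq:self}, $V[J]\ge\VRA[\min\{\tilde r,q\},q]=W$.

($\le$) By the definition of $\mu$, we have $\min\{r_i,V[J]\}\le V[J_{0,i}]+\mu$ for each $i$.
The left side is also at most $r_i$ and at most $q$. Therefore
\[
\min\{r^*,V[J]\}\le\min\{\tilde r,q\}+\mu\le W+\mu.
\]
Also $\min\{r^*,V[J]\}\le W+G$.
Let $\gamma\ge0$ be the supremum in the statement, which is finite because $G$ is continuous. By \eqref{eq:self},
\begin{align*}
V[J](x,t)&\le\VRA[W+\gamma,q](x,t)\\
&\le\VRA[W,q](x,t)+\gamma=W(x,t)+\gamma.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:local} gives $W\le V[J]$.
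For $i\in[N]$ and $s\in[t,T]$, let
\[
\Phi_{i,s}(\xs)=\min\{r_i(\xs(s),s),Q_{t,s}(\xs),J_{0,i}(\xs,s)\}.
\]
By \eqref{eq:J}, and by Lemma~\ref{lem:fixed} with $g=\tilde r$ and $\Psi=\min\{r_i(\xs(s),s),J_{0,i}(\xs,s)\}$,
\begin{equation}\label{eq:family}
J(\cdot,t)=\sup_{i,s}\Phi_{i,s},\qquad V_{x,t}[\Phi_{i,s}]\le W(x,t).
\end{equation}

(i) Put $S_k=\min\{S,T+k\}$. By Lemma~\ref{lem:rhoK}, $\rho_{S_k}(x,t)=0$ for all $k\ge1$.
Fix $\gamma>0$. We claim that for some $k$, the family $(\Phi_{i,s})$ satisfies the hypothesis of Lemma~\ref{lem:max} with horizon $S_k$ and $\eta=1/k$.

If not, there are $i_k$, $s_k$, and $\xs_k,\zs_k\in\Xs_{x,t}$ with $\|\xs_k-\zs_k\|_{[t,S_k]}<1/k$ and $\Phi_{i_k,s_k}(\xs_k)>\Phi_{i_k,s_k}(\zs_k)+\gamma$.
By compactness, a subsequence converges to some $(i,s,\xs,\zs)$.
Since $\Phi_{i,s}(\xs)$ is real-valued and jointly continuous in $(\xs,s)$, we get $\Phi_{i,s}(\xs)\ge\Phi_{i,s}(\zs)+\gamma$.
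But $\xs$ and $\zs$ agree on $[t,S]\cap\R$ and the task ends by $S$, which is a contradiction.

Lemma~\ref{lem:max} and \eqref{eq:family} now give $G(x,t)\le\gamma$, and $\gamma$ was arbitrary.

(ii) By part (i), $G$ vanishes wherever $K_S$ does. So $\min\{\mu,G\}=0$ on $\cR(x,t)$, and Lemma~\ref{lem:local} applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:error}}\label{app:error}
We first show that avoid tasks nearly attain the bound of Lemma~\ref{lem:max}.

\begin{lemma}\label{lem:tubes}
For $\ell,\eps>0$ there are continuous $\psi_1,\dots,\psi_N:\R^n\times\RT\to\R$, each $\ell$-Lipschitz in the state, such that $\VA[\psi_j](x,t)=0$ for all $j$ and
\[
V\big[\max_j\JA[\psi_j]\big](x,t)\ge\ell\rho(x,t)-\eps.
\]
\end{lemma}
\begin{proof}
Let $\as_1,\dots,\as_N$ be an $\eps/(2\ell)$-net of $\Xs_{x,t}$ for $\|\cdot\|_{[t,T]}$, and put
\[
\psi_j(y,\tau)=\ell\big(E_T(\as_j)-\|y-\as_j(\tau)\|\big).
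\]
Then $\JA[\psi_j](\xs,t)=\ell(E_T(\as_j)-\|\xs-\as_j\|_{[t,T]})$, which has value $0$ by the definition of $E_T$.
Since $E_T$ is $1$-Lipschitz, $\max_j\JA[\psi_j](\xs,t)\ge\ell E_T(\xs)-\eps$ on $\Xs_{x,t}$. Now apply $V_{x,t}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
(i) The functions $\Phi_{i,s}$ in \eqref{eq:family} are $\ell$-Lipschitz for $\|\cdot\|_{[t,T]}$.
So Lemma~\ref{lem:max} gives $G\le\ell\rho$ at every point of $\R^n\times\RT$, and Lemma~\ref{lem:local} gives the remaining bounds.

(ii) Put $c=\min\{m,\ell\rho(x,t)\}$. By (i), the supremum is at most $c$.
Fix $\eps>0$, and take $\psi_1,\dots,\psi_N$ from Lemma~\ref{lem:tubes}.
By Lemma~\ref{lem:cont}, for all small $\eta\in(0,T-t)$ we have $\VA[\psi_j]\le\eps$ for all $j$ on
\begin{equation}\label{eq:Reta}
\cR_\eta=\{(y,s)\in\cR(x,t):s\le t+\eta\}.
\end{equation}
Choose continuous $\chi_j:\R\to[0,c]$ with disjoint supports in $[t,t+\eta]$, and times $s_j\in[t,t+\eta]$ with $\chi_j(s_j)=c$.
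Consider the one-branch task with $r\equiv q\equiv c$ and
\begin{equation}\label{eq:bad}
J_0(\xs,s)=\max_j\min\big\{\chi_j(s),\ \JA[\psi_j](\xs,s)^+\big\}.
\end{equation}
It is $\ell$-Lipschitz, and $0\le J_0\le c$ gives $\mu\le c\le m$.

At each time, at most one $\chi_j$ is nonzero. Hence
\[
V[J_0](y,s)=\max_j\min\{\chi_j(s),\VA[\psi_j](y,s)^+\}\le\eps
\]
on $\cR(x,t)$, and so $W(x,t)\le\eps$. On the other hand,
\[
J(\xs,t)\ge\max_jJ_0(\xs,s_j)\ge\min\big\{c,\max_j\JA[\psi_j](\xs,t)\big\},
\]
so $V[J](x,t)\ge c-\eps$. Thus $G(x,t)\ge c-2\eps$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:radius}}\label{app:radius}
\begin{proof}
Part (i) is Lemma~\ref{lem:rhoK}(i).
For a lower bound, put $h=S-t$ and
\[
\Gamma_p(\xs)=p\cdot(\xs(S)-x)-\int_t^SH(x,p,\tau)\,d\tau.
\]
If $\|p\|\le1$, then $\Gamma_p$ is $1$-Lipschitz, and $V_{x,t}[\Gamma_p]\le LMh^2$ by \eqref{eq:D}.
By Lemma~\ref{lem:max}, the function $\Gamma=\sup_{\|p\|\le1}\Gamma_p\ge0$ satisfies $V_{x,t}[\Gamma]\le LMh^2+\rho_S(x,t)$.

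Let $\sum_j\|p_j\|\le1$ and $p=\sum_jp_j$. By homogeneity, $\Gamma\ge\sum_j\Gamma_{p_j}$.
Playing $\us_{x,p}$ and using \eqref{eq:U}, we conclude that
\[
\rho_S(x,t)\ge\int_t^S\Big(H(x,p,\tau)-\sum_jH(x,p_j,\tau)\Big)d\tau-2LMh^2.
\]
In case (ii) we may take $L=0$, so $\rho_S\ge h\kappa$, while (i) gives $\rho_S\le K_S=h\kappa$.
In case (iii), $H$ and $\kappa$ are continuous.
The last display gives $\liminf_{h\downarrow0}\rho_{t+h}(x,t)/h\ge\kappa(x,t)$.
The matching upper bound follows from (i), because $K_{t+h}(x,t)=h\kappa(x,t)+o(h)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}\label{app:converse}
A sequential task can encode a choice among avoid tasks, in such a way that the recursion \eqref{eq:cascade} has to make the choice at the outset.

\begin{lemma}\label{lem:encode}
Let $t<T$ and $\eps>0$, and let $\psi_1,\dots,\psi_N:\R^n\times\RT\to\R$ be continuous.
There is an $N$-stage task, in which all $r_j$ and $q_j-\psi_j$ are Lipschitz functions of time alone, such that
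\begin{align*}
\VS(x,t)&\ge V\big[\max_j\JA[\psi_j]\big](x,t),\\
W_1(x,t)&\le\max_j\VA[\psi_j](x,t)+\eps.
\end{align*}
\end{lemma}
\begin{proof}
Let $B$ bound all $|\psi_j|$ on $\cR(x,t)$, and let $c=\max_j\VA[\psi_j](x,t)+\eps$, so that $c>-B$.
For $0<\eta<(T-t)/2$, put $\chi_a(\tau)=2B(1-|\tau-a|/\eta)^+$, and define
\begin{gather*}
q_j=\psi_j+\chi_t+\chi_T\quad(j\le N),\\
r_j=-B+\chi_t+\chi_T\quad(j<N),\qquad r_N=-B+\chi_T.
\end{gather*}
Given $j$, choose $s_1=\dots=s_{j-1}=t$ and $s_j=\dots=s_N=T$.
On $\Xs_{x,t}$, every term in the definition of $\JS$ is then at least $B$, except the one involving $q_j$, which is at least $\JA[\psi_j]$.
This proves the first inequality.

Trajectories that start in $\cR(x,t)$ stay in it until time $T$ and are $M$-Lipschitz there.
Also, $\psi_j$ and $\VA[\psi_j]$ are uniformly continuous on $\cR(x,t)$.
So, with $\cR_\eta$ as in \eqref{eq:Reta}, we can take $\eta$ so small that
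\begin{equation}\label{eq:middle}
V_{y,s}\Big[\min_{\tau\in[t+\eta,T-\eta]}\psi_j(\xs(\tau),\tau)\Big]<c
\end{equation}
for all $j$ and all $(y,s)\in\cR_\eta$.

We show by backward induction that $W_j\le c$ on $\cR_\eta$.
From $(y,s)\in\cR_\eta$, let the disturbance keep the minimum in \eqref{eq:middle} below $c$, and consider a reach time $s'\in[s,T]$ in \eqref{eq:cascade}.
If $s'\le t+\eta$, then at $(\xs(s'),s')$ we have $W_{j+1}\le c$ when $j<N$, and $r_j=-B$ when $j=N$.
If $t+\eta\le s'\le T-\eta$, then $r_j=-B$.
If $s'\ge T-\eta$, the minimum of $q_j$ over $[s,s']$ is below $c$, because $q_j=\psi_j$ at times in $[t+\eta,T-\eta]$.
Hence $W_j(y,s)\le c$. Since $(x,t)\in\cR_\eta$, the second inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Lemma~\ref{lem:rhoK} gives (i)$\Rightarrow$(ii).
For $S=T$, the proof of Theorem~\ref{thm:main}(i) uses only $\rho(x,t)=0$, so (ii)$\Rightarrow$(iii).
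A two-stage task is a one-branch task with $J_0=\JRA[r_2,q_2]$ and $W=W_1$, so (iii)$\Rightarrow$(iv).
In Steps 1--3 we assume (iv) and prove (i).

\noindent[Step 1] By (iv) and Lemma~\ref{lem:encode}, all Lipschitz $\psi_1,\psi_2$ satisfy
\[
V\big[\max_{j=1,2}\JA[\psi_j]\big](x,t)\le\max_{j=1,2}\VA[\psi_j](x,t).
\]
Let $t\le s\le s'\le T$, let $g_0,g_1,g_2:\R^n\to\R$ be $\lambda$-Lipschitz, and take
\[
\psi_j(y,\tau)=\min\{g_0(y)+\lambda M|\tau-s|,\ g_j(y)+\lambda M|\tau-s'|\}.
\]
On $\Xs_{x,t}$, the functional $\JA[\psi_j](\cdot,t)$ equals
\[
\Psi_j(\xs)=\min\{g_0(\xs(s)),g_j(\xs(s'))\}.
\]
Therefore
\begin{equation}\label{eq:pair}
V_{x,t}[\max\{\Psi_1,\Psi_2\}]\le\max\{V_{x,t}[\Psi_1],V_{x,t}[\Psi_2]\}.
\end{equation}
Taking $s'=s$ and $g_0$ a large constant, and using induction, we get
\begin{equation}\label{eq:terminal}
V_{x,t}\big[\max_jg_j(\xs(s))\big]\le\max_jV_{x,t}[g_j(\xs(s))]
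\end{equation}
for every finite family of Lipschitz functions.

\noindent[Step 2] For a.e.\ $s\in(t,T)$,
\begin{equation}\label{eq:leb}
\lim_{h\downarrow0}\frac1h\int_s^{s+h}H(y,p,\tau)\,d\tau=H(y,p,s)
\end{equation}
holds for all $(y,p)\in\cC\times\R^n$.
Indeed, Lebesgue's differentiation theorem gives this on a countable dense set of pairs, and $H$ is locally Lipschitz in $(y,p)$, uniformly in $\tau$.
Fix such an $s$. By Lemma~\ref{lem:rhoK}(ii), it is enough to show that $c=V_{x,t}[\kappa(\xs(s),s)]$ is zero.

Suppose $c>0$. Against every $\delta$, the controller can place $\xs(s)$ in the compact set $F=\{y\in\cC:\kappa(y,s)\ge c/2\}$.
Apply \eqref{eq:terminal} to $g_j=-\|\cdot-y_j\|$, where the points $y_j\in F$ form a finite $\eta$-net of $F$.
This yields an index $j$ with $V_{x,t}[-\|\xs(s)-y_j\|]\ge-\eta$.
The left side is $1$-Lipschitz in $y_j$, so letting $\eta\to0$ gives a point $y\in F$ with
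\begin{equation}\label{eq:pin}
V_{x,t}[-\|\xs(s)-y\|]=0.
\end{equation}

\noindent[Step 3] Since $\kappa(y,s)>0$, the function $H(y,\cdot,s)$ is not subadditive. Choose $p_1,p_2$ with
\[
\gamma=H(y,p_1+p_2,s)-H(y,p_1,s)-H(y,p_2,s)>0.
\]
For small $h>0$, use Step~1 with $s'=s+h$ and
\begin{align*}
g_0(z)&=h-\|z-y\|/h,\\
g_j(z)&=p_j\cdot(z-y)-\int_s^{s+h}H(y,p_j,\tau)\,d\tau,\quad j=1,2.
\end{align*}
Let the disturbance respond with $\pi_{y,p_j}$.
If $\|\xs(s)-y\|\ge h^2$, then $g_0(\xs(s))\le0$. Otherwise \eqref{eq:D} gives $g_j(\xs(s+h))\le Ch^2$, with $C$ independent of $h$ and of the control.
So the right side of \eqref{eq:pair} is at most $Ch^2$.

On the other hand, against any $\delta$, \eqref{eq:pin} provides a control with $\|\xs(s)-y\|\le h^2/2$, and then $g_0(\xs(s))\ge h/2$.
Replace this control by $\us_{y,p_1+p_2}$ after time $s$, which leaves $\xs(s)$ unchanged.
By \eqref{eq:U} and \eqref{eq:leb},
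\[
g_1(\xs(s+h))+g_2(\xs(s+h))\ge\gamma h-o(h),
\]
uniformly in $\delta$.
So the left side of \eqref{eq:pair} is at least $\min\{1,\gamma\}h/2-o(h)$.
This is a contradiction for small $h$, and (i) follows.

\noindent[Step 4] It remains to prove the claim about $\cO$.
If $K=0$ on $\cO$, Theorem~\ref{thm:main}(ii) applies.
Suppose instead that $K(x,t)>0$ at some $(x,t)\in\cO$. Then $c=\rho(x,t)>0$ by the equivalence just proved.

Choose a continuous $\sigma:\R^n\times\R\to[0,2]$ that vanishes outside $\cO$ and equals $2$ near $(x,t)$.
Take $J_0$ from \eqref{eq:bad}, with $\ell=1$, $m=\infty$, $\eps=c/3$, and $\eta$ so small that $\sigma=2$ on $\cR_\eta$.
Consider the task with $q\equiv c$, target $r=c(\sigma-1)^+$, and downstream functional
\[
J_0'(\xs,s)=\max\big\{J_0(\xs,s),\ c\,(1-\sigma(\xs(s),s))^+\big\}.
\]
If $(\xs(s),s)\notin\cO$, then $J_0'(\xs,s)=c$. So $\mu=0$ outside $\cO$.
Wherever $r>0$ we have $V[J_0']=V[J_0]$, so $W(x,t)\le\eps$ as before.
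Finally, $r=c$ on $\cR_\eta$ and $J_0'\ge J_0$, so $V[J](x,t)\ge c-\eps$ as before.
The gap at $(x,t)$ is therefore at least $c/3>0$.
\end{proof}

\end{document}
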